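# Privacy-preserving Estimation of Group Mean Difference in Partitioned Zero-inflated Right Skewed Data: Minimax Risk without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private estimation of a group mean difference in zero-inflated right-skewed (zirs) data, when the $n$ records in each group are reduced to $P$ partition-level mean differences. Liu et al. (2023) bound the mean squared error (MSE) of their censoring-based estimators by $O(P^{-1}+P^{-3/2}\epsilon^{-1})$, treating the partition-level data as exactly normal. We drop normality and determine the minimax MSE over all private estimators based on these data. Suppose an outcome is nonzero with probability at most $p$ and $\mathbb E|Y|^k\le p\,k!\,B_k$ for a log-convex sequence $B_k$. Under mild sample size conditions, the minimax MSE is, up to universal constants,

$$\frac pn+\frac1{n^2\epsilon^2}\min_{k\ge2}\Big\{\frac{knp}{P}+k^2(np\epsilon B_k)^{2/k}\Big\}.$$

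It is attained by numerically differentiating the phase of a sanitized characteristic function. We also find the exact asymptotic constant under zero-concentrated differential privacy, and under pure differential privacy when either sampling error or sanitization error dominates. When the two errors are comparable, the constant predicted by normality is correct for $P\ll(np)^{1/2}$. It then increases strictly each time $P$ passes $(np)^{1/2},(np)^{3/4},(np)^{5/6},\dots$.

**keywords**: partitioning, differential privacy, group mean difference, zero inflation, minimax MSE, characteristic function, Hermite polynomials

## 1 Introduction

### 1.1 Background

Click counts and purchase values in online experiments are mostly zero and have a long right tail. Liu et al. (2023) compare two groups of such data under differential privacy (DP) by partitioning and censoring. They split each group into $P$ parts, form the partition-level mean differences $z_1,\dots,z_P$, censor them at private quantiles, and sanitize a few statistics. The partitions may be chosen by the analyst, or they may be servers that report only their means.

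Their Theorem 6 takes the $z_j$ to be normal. It bounds the MSE of the censored-likelihood estimators by $O(P^{-1}+P^{-3/2}\epsilon^{-1})$ under $\epsilon$-DP, with $\sqrt\rho$ in place of $\epsilon$ under $\rho$-zero-concentrated DP (zCDP). Their Theorem 7 states the same rates for trimmed and winsorized means. They conclude that sampling error limits the accuracy. They assume $P=o(n)$ and leave open whether $P=o(\sqrt n)$ is needed.

Averages of zirs data are only approximately normal. The remaining skewness biases a censored mean, and this bias does not average out across partitions. We ask what accuracy is possible under the actual distribution of the $z_j$.

### 1.2 Our Contributions

*First*, we replace the upper bound under normality by matching non-asymptotic upper and lower bounds without normality (Theorem 4). The constants do not depend on $n$, $P$, $\epsilon$, the zero inflation, or the tail. With a fixed number of moments, the result removes the logarithmic factors from the best bounds known to us. With exponential tails, it identifies an extra factor that no estimator can avoid.

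*Second*, we give an estimator that attains this rate. It cancels the effect of the higher cumulants on a bounded score, so the score need not be linear over the whole range of the data.

*Third*, we find exact minimax constants (Theorem 7). They form a strictly increasing sequence, with one step for each odd cumulant that is large enough to matter. This gives a minimax answer to the question about $P$ and $n$. When the two sources of error are comparable and $p$ is fixed, the accuracy predicted by normality is attainable for $P\ll\sqrt n$ and unattainable in each of the later ranges of $P$.

### 1.3 Related Work

Nissim et al. (2007) introduce subsample-and-aggregate, and Smith (2011) proves its asymptotic efficiency with $P=o(\sqrt n)$. Evans et al. (2023) correct the censoring bias under normality. Ramsay and Spicker (2025) give finite-sample bounds for a winsorized aggregator.

Without partitioning, Karwa and Vadhan (2018) and Bun and Steinke (2019) treat Gaussian and symmetric sub-Gaussian data. Barber and Duchi (2014) and Kamath et al. (2020) obtain the privacy term $(n\epsilon)^{-2+2/k}$ under $k$ moments. Chen et al. (2026) attain the non-private leading term, with a privacy term that is optimal up to logarithms. Exact constants for the empirical mean of bounded data are obtained by Kulesza et al. (2024) and Takakura (2026).

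The closest results concern user-level privacy, in which a user corresponds to one partition. Levy et al. (2021) treat bounded data, and Agarwal et al. (2024) and Lowy (2026) treat data with $k$ moments. They clip the users' averages, and their bounds are optimal up to logarithmic factors. These papers also cover multivariate data, which we do not.

We use several known ideas. Bahmani (2021) estimates a mean from the empirical characteristic function, without privacy or partitioning. We use classical central difference weights (Fornberg, 1988) and the usual one-step correction of a pilot estimate. Our variational problem is a bounded-influence problem with nuisance parameters (Huber, 1964; Hampel et al., 1986). The lower bounds use moment matching and Charlier polynomials (see Wu and Yang, 2020), coupling (Karwa and Vadhan, 2018), and the information inequality argument of Hodges and Lehmann (1951). They also draw on the score attack of Cai et al. (2023) and on the split into a clamped part and a remainder in Canonne et al. (2019).

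Section 2 reviews DP and Section 3 describes the estimator. Section 4 states the results and Section 5 discusses them. All proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Differential privacy

Two datasets are neighbors if one is obtained from the other by replacing one entry.

**Definition 1** (Dwork et al., 2006; Bun and Steinke, 2016). Let $M$ and $M'$ be the output laws of a mechanism on two neighbors. The mechanism is $\epsilon$-DP if $M\le e^\epsilon M'$ for all neighbors. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(M\|M')\le\rho\alpha$ for all neighbors and all $\alpha>1$.

We write $\rho=\epsilon^2/2$ and call a mechanism *$\epsilon$-private* if it satisfies whichever definition is under discussion. Every $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP.

A statistic with sensitivity $\Delta$ becomes $\epsilon$-private after adding $\Delta W/\epsilon$, where $W$ is standard Laplace for $\epsilon$-DP and standard normal for zCDP. Sampling with weights $\exp(\epsilon\cdot\text{score}/2)$, for a score with sensitivity one, is $\epsilon$-DP (McSherry and Talwar, 2007).

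### 2.2 Notation

The letters $c$ and $C$ denote positive universal constants whose values may change. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. Let $Z\sim\mathcal N(0,1)$, and let $H_1(y)=y$, $H_3(y)=y^3-3y,\dots$ be the Hermite polynomials. For a function $g$ on $\mathbb R$, $\|g\|_1$ and $\|g\|_2$ are the norms of $g(Z)$. For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$.

## 3 Methods

### 3.1 Problem Setting

The two groups are independent. They consist of $n$ independent copies of $Y_0$ and of $Y_1$, respectively. The target is $\theta=\mathbb EY_1-\mathbb EY_0$, and $\sigma^2=\mathbb VY_0+\mathbb VY_1$.

**Condition 1.** Let $p\in(0,1]$. Let $B_0,B_1,\ldots\in[1,\infty]$ satisfy $B_0=B_1=B_2=1$, with $B_{l+1}/B_l$ nondecreasing. Once a term is infinite, so are all later terms. For $Y=Y_0$ and $Y=Y_1$,

$$\Pr(Y\ne0)\le p,\qquad \mathbb E|Y|^l\le p\,l!\,B_l\quad(l=1,2,\dots).$$

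We denote this class of pairs of distributions by $\mathcal F$. After a change of units, it covers the following cases.

- Zero-inflated negative binomial data and Gaussian data, with $B_l\equiv1$.
- Zero-inflated log-normal data with log-variance $s^2$, with $B_l=e^{s^2(l-1)(l-2)/2}$ for $l\ge1$.
- Data with only $k$ moments, with $B_l=1$ for $l\le k$ and $B_l=\infty$ for $l>k$.

Each partition holds $m=n/P$ records from each group. We work with the partition-level sums $S_j=mz_j$ and put

$$\mu=\mathbb ES_j=m\theta,\qquad\tau^2=\mathbb VS_j=m\sigma^2,\qquad\lambda=mp,\qquad N=np\epsilon=\lambda P\epsilon .$$

Thus $\lambda$ bounds the expected number of nonzero outcomes per group in a partition. Condition 1 gives $|\mu|\le2\lambda$ and $\tau^2\le4\lambda$.

As in Liu et al. (2023), an estimator is a randomized function of the partition-level data. One unbounded record can move its $S_j$ to any value. Such an estimator is therefore private for the raw records exactly when it is private under replacement of one $S_j$.

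### 3.2 Phase extrapolation

Let $\zeta(t)=\log\mathbb Ee^{itS_j}$. The phase $\operatorname{Im}\zeta$ is odd and has slope $\mu$ at zero. Its higher Taylor coefficients are given by the odd cumulants. We call a step $h>0$ and real weights $w_1,\dots,w_K$ *exact of order $k$* if

$$\sum_{u=1}^Kw_u(uh)^l=\mathbb 1\{l=1\}\quad\text{for all odd }l<k. \tag{1}$$

Then $\sum_uw_u\operatorname{Im}\zeta(uh)$ equals $\mu$ up to a $k$th order remainder.

Sanitizing the $K$ values of $\zeta$ separately would divide the privacy budget among them. We use such values only as a pilot, and correct the pilot by the sanitized average of a single bounded score.

### 3.3 Algorithmic steps

Put $r_u=17h\sqrt\lambda+36\lambda uh^2$ and $R_u=r_1+\dots+r_u$.

**Algorithm 1.** The inputs are $S_1,\dots,S_P$, the numbers $\lambda$, $\epsilon$, $h$, $w_1,\dots,w_K$, and disjoint index sets $I_1,I_2,I_3$ of sizes $P_1,P_2,P_3$.

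1. Draw $\tilde\mu$ from $\sqrt\lambda\,\mathbb Z\cap[-2\lambda,2\lambda]$ with probability proportional to $\exp\big(\tfrac\epsilon2\#\{j\in I_1:|S_j-\tilde\mu|\le9\sqrt\lambda\}\big)$.
2. For $u=1,\dots,K$, compute $P_2^{-1}\sum_{j\in I_2}e^{iuh(S_j-\tilde\mu)}$. Add independent Laplace noise of scale $4K/(P_2\epsilon)$ to its real and imaginary parts, and call the result $\tilde\phi_u$. Set $\tilde\phi_0=1$.
3. Let $d_u$ minimize $|\tilde\phi_u-e^d\tilde\phi_{u-1}|$ over complex $d$ with $|d|\le r_u$. Set $\tilde\zeta_u=d_1+\dots+d_u$ and $\psi(y)=\sum_uw_u\operatorname{Im}e^{iuhy-\tilde\zeta_u}$.
4. Release $\hat\theta^*=\hat\mu/m$, where
$$\hat\mu=\tilde\mu+\sum_uw_u\operatorname{Im}\tilde\zeta_u+\frac1{P_3}\sum_{j\in I_3}\psi(S_j-\tilde\mu)+\frac{2\|\psi\|_\infty}{P_3\epsilon}W.$$

## 4 Theoretical Analysis

We assume $\epsilon\le1$ throughout. Section 4.1 analyzes Algorithm 1 for general weights. Section 4.2 chooses the weights for the optimal rate, and Section 4.3 for the optimal constant.

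### 4.1 MSE of phase extrapolation

**Lemma 2** (smoothness of the cumulant function). *Under Condition 1, $\zeta$ has a continuous branch on $[-1/2,1/2]$ with $\zeta(0)=0$, $\zeta'(0)=i\mu$ and $\zeta''(0)=-\tau^2$. If $k\ge1$ and $B_k<\infty$, then $|\zeta^{(k)}|\le2\lambda\,k!\,3^kB_k$ on this interval.*

**Lemma 3** (privacy and error of Algorithm 1). *Algorithm 1 is $\epsilon$-private. Assume Condition 1, $Kh\le1/2$, $r_K\le1$, $P_3\epsilon\ge1$, and (1) for some $k\ge2$ with $B_k<\infty$. Let $\mathcal A=\{|\tilde\mu-\mu|\le17\sqrt\lambda\}$ and $\Omega=\sum_u|w_u|u^2e^{4R_u}$. Then*

$$\mathbb E[(\hat\mu-\mu)^2;\mathcal A^c]\le C(\lambda+\Omega)^2(1+\sqrt\lambda)e^{-cP_1\epsilon}. \tag{2}$$

*Given Steps 1 to 3, the variance of $\hat\mu$ is*

$$\frac{\mathbb V\psi(S-\tilde\mu)}{P_3}+\frac{4\|\psi\|_\infty^2\,\mathbb VW}{P_3^2\epsilon^2}, \tag{3}$$

*where $S$ is an independent copy of $S_j$. On $\mathcal A$, its conditional bias is $b_1+b_2$, with*

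$$|b_1|\le2\lambda3^kB_k\sum_u|w_u|(uh)^k,\qquad 
\mathbb E[b_2^2;\mathcal A]^{1/2}\le CK^3\Omega\Big(\frac{h\sqrt\lambda}{P_2}+\frac1{P_2^2\epsilon^2}\Big). \tag{4}$$

*If the $S_j$ are normal, then $b_1=0$.*

### 4.2 Minimax MSE based on partitioned data

For integers $k\ge2$, define

$$\Delta_k=\max\big\{\sqrt{k\lambda},\;k(NB_k)^{1/k}\big\},\qquad\Delta_*=\min_{k\ge2}\Delta_k .$$

Let $k$ minimize $\Delta_k$ over $2\le k\le\lceil\log(P\epsilon)\rceil$. We run Algorithm 1 with $P_1=P_2=P_3=\lfloor P/3\rfloor$ and the central difference weights

$$K=k,\qquad h=\frac1{100\Delta_k},\qquad w_u=\frac{2(-1)^{u+1}c_u}{uh},\qquad c_u=\binom{2k}{k+u}\Big/\binom{2k}{k}. \tag{5}$$

**Theorem 4** (minimax MSE without normality). *There are universal constants $C_0,c,C$ such that, if $N\ge1$ and $P\epsilon\ge C_0\log(2+\lambda)$, then*

$$c\Big(\frac pn+\frac{\Delta_*^2}{n^2\epsilon^2}\Big)\le\inf_{\hat\theta}\sup_{\mathcal F}\mathbb E(\hat\theta-\theta)^2\le C\Big(\frac pn+\frac{\Delta_*^2}{n^2\epsilon^2}\Big).$$

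*The infimum is over all $\epsilon$-private estimators, under either definition. Algorithm 1 with the weights (5) attains the upper bound. The lower bound holds even if $\mathcal F$ is restricted to nonnegative integer outcomes.*

**Corollary 5.** *Under the assumptions of Theorem 4, the following hold.*

*(a) With a fixed number $k$ of moments, the minimax MSE is, up to constants depending on $k$,*
$$\frac pn+\frac p{nP\epsilon^2}+\frac{p^{2/k}}{(n\epsilon)^{2-2/k}}.$$

*(b) With exponential tails ($B_l\equiv1$) and $L=\log(eN)$, it is, up to universal constants,*
$$\frac pn+\frac p{nP\epsilon^2}\cdot\frac L{\log(e+\lambda/L)}+\frac{L^2}{n^2\epsilon^2}.$$

We draw three conclusions. *First*, sampling error determines the rate if and only if $\Delta_*^2=O(np\epsilon^2)$. Since $\Delta_*\le\Delta_2=2\sqrt N$, this holds for fixed $\epsilon$ under a variance bound alone.

*Second*, for exactly normal data we have $b_1=0$. The same proof with $p=1$, $k=2$ and $h=1/(100\sqrt{2\lambda})$ then gives $O(n^{-1}+(nP\epsilon^2)^{-1})$. In units of the variance of $z_j$, this is $O(P^{-1}+P^{-2}\epsilon^{-2})$. Theorem 4 shows how much must be added when the raw data are not normal.

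*Third*, part (a) with $p=1$ is the univariate rate of Agarwal et al. (2024) for integer $k$, with no logarithmic factors. In part (b), the factor $L/\log(e+\lambda/L)$ is bounded when $\lambda$ is a positive power of $N$. It has order $\log N/\log\log N$ when $\lambda=\log^2N$, and it cannot be avoided there.

### 4.3 Exact constants and the relation between $P$ and $n$

For an integer $J\ge0$, let $\mathcal S_J$ be the set of bounded odd functions $g$ with

$$\mathbb E\,g(Z)H_1(Z)=1,\qquad\mathbb E\,g(Z)H_l(Z)=0\quad(l=3,5,\dots,2J+1).$$

Let $\mathcal H_J=H_1+\operatorname{span}\{H_3,H_5,\dots,H_{2J+1}\}$. For $x>0$, define

$$V_J(x)=\min_{g\in\mathcal S_J}\Big\{\|g\|_2^2+\frac4x\|g\|_\infty^2\Big\},\qquad\kappa_J=\min_{g\in\mathcal S_J}\|g\|_\infty . \tag{6}$$

**Lemma 6** (the optimal scores are censored polynomials).

*(a) For each $x>0$ there are $f\in\mathcal H_J$ and $b>0$ such that, with $f_1=\max\{-b,\min(f,b)\}$ and $f_2=f-f_1$,*
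$$1/V_J(x)=\|f_1\|_2^2+\tfrac x4\|f_2\|_1^2 .$$
*The unique minimizer for $V_J(x)$ is $V_J(x)f_1$. There is also $f\in\mathcal H_J$ with $\|f\|_1=1/\kappa_J$, and the unique minimizer for $\kappa_J$ is $\kappa_J\operatorname{sign}f$.*

*(b) $V_J$ is continuous, $V_J(x)\to1$ as $x\to\infty$, and $xV_J(x)\to4\kappa_J^2$ as $x\to0$. Both minima are approached by members of $\mathcal S_J$ of the form $\sum_{u=1}^Ka_u\sin(u\omega y)$.*

*(c) $V_J(x)<V_{J+1}(x)$ for all $x>0$, and $\kappa_J<\kappa_{J+1}$. Moreover, $\kappa_0^2=\pi/2$ and $\kappa_1^2/\kappa_0^2\approx2.41$.*

Fix $\varsigma\in(0,1/20]$. The minimax MSE relative to that of the non-private mean difference is

$$\mathcal R=\inf_{\hat\theta}\ \sup_{\mathcal F:\ \sigma^2\ge\varsigma p}\ \frac{\mathbb E(\hat\theta-\theta)^2}{\sigma^2/n}.$$

**Theorem 7** (exact minimax constants). *Fix $J\ge0$ and a sequence $B$ with $B_{2J+3}<\infty$. Put $x=P\epsilon^2$ and $G=\min(P,P^2\epsilon^2)$. Let $(n,P,p,\epsilon)$ vary so that $\lambda\to\infty$, $P\epsilon/\log\lambda\to\infty$, and*

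$$\lambda^{2J-1}\ll G\ll\lambda^{2J+1}. \tag{7}$$

*(a) Under $\rho$-zCDP, $\mathcal R\sim V_J(x)=V_J(2P\rho)$.*

*(b) Under $\epsilon$-DP, $(1-o(1))V_J(x)\le\mathcal R\le(1+o(1))V_J(x/2)$. If $x\to0$ or $x\to\infty$, then $\mathcal R\sim V_J(x/2)$.*

When $x\to\infty$, the minimax MSE is asymptotically $\sigma^2/n$. When $x\to0$, it is asymptotically $8\kappa_J^2\sigma^2/(nP\epsilon^2)$ under $\epsilon$-DP and $2\kappa_J^2\sigma^2/(nP\rho)$ under zCDP.

When $x$ has a finite positive limit, (7) reads $P\ll\sqrt{np}$ for $J=0$, and

$$(np)^{1-1/(2J)}\ll P\ll(np)^{1-1/(2J+2)}\quad\text{for }J\ge1.$$

For $J=0$ the optimal score is Huber's, which amounts to winsorization. For exactly normal data, the upper bound with $J=0$ holds without (7), because $b_1=0$. An analysis under normality therefore misses all the transitions. For zirs data, the optimal score under zCDP becomes a censored cubic past $\sqrt{np}$, a censored quintic past $(np)^{3/4}$, and so on. By Lemma 6(c), each step has a strictly positive cost.

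## 5 Discussion

The results give some guidance on partitioning. Since $\Delta_*$ is nondecreasing in $\lambda$, merging partitions never improves the minimax rate. When the partitions are given, the quality of the normal approximation is governed by $\lambda=np/P$, so zero inflation reduces the useful partition size. If sanitization error is not negligible, skewness must be accounted for once $\min(P,P^2\epsilon^2)$ exceeds the order of $\lambda$.

Our estimator differs from those of Liu et al. (2023), and our upper bounds do not apply to theirs. It takes $p$ and $B$ as inputs. Under $\epsilon$-DP with $P\epsilon^2$ of constant order, we determine the constant only within a factor of 2. We do not determine it on the boundaries between the ranges (7). Interval estimation, unequal partition sizes and numerical performance are left for future work.

# Supplementary Materials

We repeatedly use the inequality $B_lB_{l'}\le B_{l+l'}$, which follows from Condition 1.

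### Proof of Lemma 2

Let $\varphi$ be the characteristic function of $Y_0$ or $Y_1$. For $|t|\le1/2$ we have $|\varphi(t)-1|\le p|t|\le1/2$, so the principal logarithm is defined. Also $|\varphi^{(l)}|/l!\le pB_l$ for $1\le l\le k$. Faà di Bruno's formula gives

$$\frac{(\log\varphi)^{(k)}}{k!}=\sum_{r=1}^k\frac{(-1)^{r-1}}{r\varphi^r}\sum_{\substack{l_1+\dots+l_r=k\\ l_1,\dots,l_r\ge1}}\ \prod_{v=1}^r\frac{\varphi^{(l_v)}}{l_v!}.$$

Its modulus is at most $pB_k\sum_r2^r\binom{k-1}{r-1}\le3^kpB_k$. The lemma follows with $\zeta(t)=m\{\log\varphi_1(t)+\log\varphi_0(-t)\}$. ∎

### Proof of Lemma 3

*Privacy.* The score in Step 1 has sensitivity one. The $2K$ real statistics in Step 2 have total $\ell_1$ sensitivity at most $4K/P_2$. Given the earlier outputs, the average in Step 4 has sensitivity at most $2\|\psi\|_\infty/P_3$. Each of these steps is thus $\epsilon$-private, and a replaced entry enters only one of them.

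*The event $\mathcal A^c$.* Chebyshev's inequality gives $\Pr(|S_j-\mu|>8\sqrt\lambda)\le1/16$. By Hoeffding's inequality, with probability at least $1-e^{-cP_1}$, at least $3P_1/4$ of the entries in $I_1$ lie within $8\sqrt\lambda$ of $\mu$. In that case a grid point within $\sqrt\lambda$ of $\mu$ scores at least $3P_1/4$, and every point farther than $17\sqrt\lambda$ scores at most $P_1/4$. Hence

$$\Pr(\mathcal A^c)\le e^{-cP_1}+(4\sqrt\lambda+1)e^{-P_1\epsilon/4}.$$

We always have $|\tilde\mu-\mu|\le4\lambda$ and $|\tilde\zeta_u|\le R_u$. So $\|\psi\|_\infty\le\Omega$ and $|\sum_uw_u\operatorname{Im}\tilde\zeta_u|\le\Omega$, which proves (2). Formula (3) follows from independence.

*The bias.* Fix $\tilde\mu$ for which $\mathcal A$ holds. Put $\zeta_u=\zeta(uh)-iuh\tilde\mu$ and $\phi_u=e^{\zeta_u}$. By (1) with $l=1$, the conditional bias is $b_1+b_2$, where

$$b_1=\sum_uw_u\operatorname{Im}\zeta(uh)-\mu,\qquad b_2=\sum_uw_u\operatorname{Im}\big\{e^{\zeta_u-\tilde\zeta_u}-1-(\zeta_u-\tilde\zeta_u)\big\}.$$

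Since $\operatorname{Im}\zeta$ is odd, Taylor's theorem, (1) and Lemma 2 give the bound on $b_1$. For normal data, $\operatorname{Im}\zeta(t)=\mu t$ and $b_1=0$.

By Lemma 2, $|\zeta''|\le36\lambda$. Hence $d_u^0=\zeta_u-\zeta_{u-1}$ satisfies $|d_u^0|\le r_u\le1$, and $|\zeta_u|\le R_u$. Let $\mathcal E=\max_u|\tilde\phi_u-\phi_u|$. Comparing $d_u$ with $d_u^0$ in Step 3 gives $|\tilde\phi_u-e^{d_u}\tilde\phi_{u-1}|\le(1+e)\mathcal E$. Therefore

$$|e^{d_u}-e^{d_u^0}|\,|\phi_{u-1}|=|e^{d_u}\phi_{u-1}-\phi_u|\le2(1+e)\mathcal E .$$

On the unit disc $\operatorname{Re}e^d\ge e^{-1}\cos1$, so $|e^d-e^{d'}|\ge c|d-d'|$ there. Since $|\phi_{u-1}|\ge e^{-R_u}$, summing the increments gives $|\tilde\zeta_u-\zeta_u|\le Cu\mathcal Ee^{R_u}$. The inequality $|e^z-1-z|\le|z|^2e^{|z|}$, with $|z|\le2R_u$, now gives $|b_2|\le C\Omega\mathcal E^2$.

Each term averaged in Step 2 has modulus one and variance at most $(Kh\tau)^2$. The fourth central absolute moment of the average is thus at most $C(Kh\tau)^2/P_2^2$. Including the Laplace noise,

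$$(\mathbb E\,\mathcal E^4)^{1/2}\le\sum_u\big(\mathbb E|\tilde\phi_u-\phi_u|^4\big)^{1/2}\le CK\Big(\frac{Kh\sqrt\lambda}{P_2}+\frac{K^2}{P_2^2\epsilon^2}\Big).$$

This proves (4). ∎

### A family of count distributions for the lower bounds

Let $\lambda_0=\lambda/20$, $\mathsf P=\mathrm{Poisson}(\lambda_0)$ and $D=\delta_1-\delta_0$. Define the normalized Charlier polynomials by

$$\sum_l\mathsf C_l(y)\frac{t^l}{l!}=e^{-t\sqrt{\lambda_0}}\Big(1+\frac t{\sqrt{\lambda_0}}\Big)^y .$$

The right side is the likelihood ratio of $\mathrm{Poisson}(\lambda_0+t\sqrt{\lambda_0})$ to $\mathsf P$. The product of two such ratios has mean $e^{tt'}$ under $\mathsf P$, so the $\mathsf C_l$ are orthogonal with second moments $l!$. Differentiating a Poisson law in its mean convolves it with $D$. Hence

$$D^{*l}*\mathsf P=\lambda_0^{-l/2}\,\mathsf C_l\cdot\mathsf P,\qquad\|D^{*l}*\mathsf P\|_1\le(l!/\lambda_0^l)^{1/2}. \tag{8}$$

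With $v=(y-\lambda_0)/\sqrt{\lambda_0}$, the three-term recurrence is $\mathsf C_{l+1}=(v-l/\sqrt{\lambda_0})\mathsf C_l-l\mathsf C_{l-1}$. So, as a polynomial in $v$, $\mathsf C_l$ converges to $H_l$ when $\lambda\to\infty$.

Let $\Psi(y)=\sum_{l\ge0}y^l/(l!B_l)$. Note that $\Psi(y)\le e^y$ for $y\ge0$.

**Lemma 8.** *Let $\nu$ be a finitely supported signed measure on $\{0,1,2,\dots\}$ with total mass zero. Let $s_0>0$ satisfy $s_0\int\Psi\,d|\nu|\le\lambda/8$. Then $\mathcal F$ contains a family with nonnegative integer outcomes, indexed by $|s|\le s_0$, under which the law $Q_s$ of $S_j$ has the following properties.*

*(a) $S_j=A_j+A_j'$, with independent summands and $A_j\sim\mathsf P$.*

*(b) The map $s\mapsto Q_s$ is smooth in $\ell^1$, and $dQ_s/ds=\nu*Q_s$.*

*(c) The mean of $Q_s$ is a constant plus $s\int y\,d\nu$. Its variance lies between $\lambda_0$ and $\lambda_0+2s_0\int y^2d|\nu|$.*

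*Proof.* Take $Y_0=0$. Let $Y_1$ be compound Poisson with jump measure

$$\Pi_s=\frac p{20}\delta_1+\frac{s_0|\nu|+s\nu}m ,$$

where jumps of size zero have no effect. Then $Q_s$ is compound Poisson with jump measure $m\Pi_s$, which gives (a) and (c). Since $\nu$ has total mass zero, $Q_s=Q_0*\sum_{r\ge0}s^r\nu^{*r}/r!$, which gives (b).

It remains to check Condition 1. We have $\int\Psi\,d\Pi_s\le ep/20+p/4\le p/2$, and in particular $\Pr(Y_1\ne0)\le p$. The $l$th cumulant of $Y_1$ is $\int y^ld\Pi_s$. Expanding a moment in cumulants and using $B_lB_{l'}\le B_{l+l'}$ gives, for $B_l<\infty$,

$$\frac{\mathbb EY_1^l}{l!}\le B_l\sum_{r\ge1}\frac1{r!}\Big(\int\Psi\,d\Pi_s\Big)^r\le B_l(e^{p/2}-1)\le pB_l .\qquad∎$$

### Proof of Theorem 4

Since $\hat\theta-\theta=(\hat\mu-\mu)/m$, it suffices to show that the minimax MSE for $\mu$ has order $\lambda/P+\Delta_*^2/(P\epsilon)^2$.

**Part 1: upper bound.**

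*Restricting $k$ loses at most a constant factor.* Let $k'=\lceil\log(P\epsilon)\rceil$, which is at least 2 when $C_0$ is large. Take $k>k'$ with $\Delta_k<\infty$, and put $v=\Delta_k/k$. The log-convex sequence $\lambda B_lv^{-l}$ is at most $k$ at $l=2$ and at $l=k$. It is therefore at most $k$ at $l=k'$, and

$$k'(NB_{k'})^{1/k'}\le e\,k'k^{1/k'-1}\Delta_k\le e\,(k')^{1/k'}\Delta_k\le4\Delta_k .$$

So the $k$ used in (5) satisfies $\Delta_k\le4\Delta_*$.

*The weights are exact.* Let $g(y)=\sum_uw_u\sin(uhy)$. By the binomial theorem,

$$g'(y)=1-\binom{2k}k^{-1}\{2\sin(hy/2)\}^{2k}.$$

Thus $g(y)=y+O(y^{2k+1})$ near zero, which gives (1). Also $g'\le1$ and $g(0)=g(\pi/h)=0$. As $g$ is odd with period $2\pi/h$, it follows that $\|g\|_\infty\le\pi/h$.

*The size of the score.* Since $\Delta_k\ge k$ and $\Delta_k\ge\sqrt{k\lambda}$, we have $kh\le1/100$ and

$$r_u\le0.17\,k^{-1/2}+0.0036\,u/k\le1\qquad(u\le k).$$

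Moreover $c_u=\prod_{v=1}^u\frac{k-v+1}{k+v}\le e^{-u^2/(2k)}$ and $R_u\le ur_u$. Hence $c_ue^{4R_u}\le Ce^{-u^2/(4k)}$, and

$$\sum_uc_ue^{4R_u}\,(r_u+u/k)\le C. \tag{9}$$

This gives $\Omega\le Ck/h$. It also gives $\|\psi-g\|_\infty\le\sum_u|w_u|R_ue^{R_u}\le C/h$, so $\|\psi\|_\infty\le C/h$.

Put $\gamma_u=c_ue^{-\tilde\zeta_u}$ for $u\le k$, and $\gamma_{k+1}=c_{k+1}=0$. Then $\psi'(y)=-2\operatorname{Re}\sum_u\gamma_u(-e^{ihy})^u$. Since $c_u-c_{u+1}=c_u(2u+1)/(k+u+1)$,

$$|\gamma_u-\gamma_{u+1}|\le3c_ue^{R_u}u/k+c_{u+1}e^{R_{u+1}}r_{u+1}.$$

Summation by parts and (9) give $|\psi'(y)|\le C/|\cos(hy/2)|$. We use this for $|y|\le\pi/(2h)$ and the bound on $\|\psi\|_\infty$ elsewhere. It follows that $|\psi(y)-\psi(0)|\le C|y|$ for all $y$. On $\mathcal A$, therefore, $\mathbb V\psi(S-\tilde\mu)\le C\lambda$, and (3) is at most $C\{\lambda/P+(hP\epsilon)^{-2}\}$.

*The remaining terms.* We have $(3kh)^k\le1/(NB_k)$. By (4),

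$$|b_1|\le\frac{4\lambda B_k}h(3h)^k\sum_{u\le k}u^{k-1}\le\frac{4\lambda}{hN}=\frac4{hP\epsilon}.$$

Since $k\le\lceil\log(P\epsilon)\rceil$, (4) also gives

$$\mathbb E[b_2^2;\mathcal A]^{1/2}\le Ck^4\Big(\frac{\sqrt\lambda}P+\frac1{hP^2\epsilon^2}\Big)\le C\Big(\sqrt{\frac\lambda P}+\frac1{hP\epsilon}\Big).$$

Finally, $\lambda\le h^{-2}$, so (2) is at most $Ch^{-2}(\lambda+k^2)(1+\sqrt\lambda)e^{-cP\epsilon}$. This is at most $C(hP\epsilon)^{-2}$ when $C_0$ is large. As $1/h\le400\Delta_*$, the upper bound follows.

**Part 2: lower bound.**

*The sampling term.* Take $Y_0=0$, and let $Y_1$ be Poisson with mean $p/20$ or $(p+\sqrt{p/n})/20$. Since $np\ge1$, both jump measures satisfy $\int\Psi\,d\Pi\le p/2$. Both pairs therefore lie in $\mathcal F$, by the proof of Lemma 8. The Kullback–Leibler divergence between the two samples is at most $1/20$. Le Cam's two-point bound gives $cp/n$ for the estimation of $\theta$.

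*Reduction for the privacy term.* Put $a=\Delta_*/30$. We construct below a finitely supported $\nu$ on the nonnegative integers, with total mass zero, such that

$$\int y\,d\nu\ge a/4,\qquad\int\Psi\,d|\nu|\le4N,\qquad\|\nu*\mathsf P\|_1\le3. \tag{10}$$

Given such a $\nu$, apply Lemma 8 with $s_0=1/(32P\epsilon)$. The total variation distance between $Q_{s_0}$ and $Q_{-s_0}$ is at most $3s_0$. The two datasets can thus be coupled to differ in at most $3Ps_0$ entries on average. By Pinsker's inequality, the outputs on neighbors are within $\epsilon/2$ in total variation. So the two output laws are within $3/64$. The two values of $\mu$ differ by at least $s_0a/2$, and Le Cam's bound gives $c\Delta_*^2/(P\epsilon)^2$.

*Construction of $\nu$.* Now let $k$ be the least integer $k\ge2$ with $k(NB_k)^{1/k}<\Delta_*$, and $k=\infty$ if there is none. Since $\Delta_*\le\Delta_2=2\sqrt N$, we have $k\ge3$. Using $l!\ge(l/e)^l$ and $N\ge1$,

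$$a^l\le N\,l!\,B_l\qquad(0\le l<k). \tag{11}$$

If $k<\infty$, then $\Delta_k\ge\Delta_*$ forces $\Delta_*\le\sqrt{k\lambda}$. In that case put $q=k-1$ and $\beta=B_q/B_{q-1}\in[1,\infty)$.

*Case 1: $k=\infty$, or $a\le q\beta$.* For $l\ge k$, the ratio of $l!B_l$ to $(l-1)!B_{l-1}$ is at least $q\beta$. So (11) holds for every $l$, and $\Psi(a/2)\le2N$. Then $\nu=\delta_b-\delta_0$, with $b=\max(1,\lfloor a/2\rfloor)$, satisfies (10).

*Case 2: $k<\infty$ and $a>q\beta$.* Here we imitate one large jump by small jumps with the same first $q$ moments. Let $d=\lfloor\beta\rfloor$ and $M=\lfloor a/d\rfloor\ge q$, and put

$$\nu=\sum_{l=1}^q\binom Ml(\delta_d-\delta_0)^{*l}.$$

Then $\int y\,d\nu=Md\ge a/2$. The support of $\nu$ lies in $[0,q\beta]$, and

$$\|\nu\|_1\le2^q(eM/q)^q\le\{4ea/(q\beta)\}^q .$$

Log-convexity gives $B_l\ge B_q\beta^{l-q}$ for all $l\ge0$, so $\Psi(q\beta)\le e^q\beta^q/B_q$. Since $4e^2<30$ and $2\le q<k$,

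$$\int\Psi\,d|\nu|\le\frac{(4e^2a/q)^q}{B_q}\le\frac{(\Delta_*/q)^q}{B_q}\le N.$$

Extending the sum that defines $\nu$ up to $l=M$ would give $\delta_{Md}-\delta_0$. Also $\delta_d-\delta_0=D*(\delta_0+\dots+\delta_{d-1})$. By (8) and $a^2\le k\lambda_0/45$,

$$\|\nu*\mathsf P\|_1\le2+\sum_{l\ge k}\frac{a^l}{(l!\lambda_0^l)^{1/2}}\le2+\sum_{l\ge k}(e/45)^{l/2}\le3.$$

This proves (10). ∎

### Proof of Corollary 5

In (a), $\Delta_*^2$ has the order of $\lambda+N^{2/k}$, because $N\ge1$.

For (b), put $\Lambda=\log(e+\lambda/L)$. Since $\lambda\le N$, we have $1\le\Lambda\le2L$. The choice $k=\lceil4L/\Lambda\rceil$ gives $2\le k\le6L/\Lambda$ and $N^{2/k}\le e+\lambda/L$. Hence $\Delta_k^2\le C(L^2+\lambda L/\Lambda)$.

Conversely, take any $k\ge2$ and put $y=L/k$. Then

$$\Delta_k^2\ge L^2e^{2y-1}/y^2\ge L^2e^{y-1}.$$

This is always at least $L^2/e$, and it is at least $\lambda L/e$ if $y\ge\Lambda$. If $y<\Lambda$, then $\Delta_k^2\ge k\lambda\ge\lambda L/\Lambda$. ∎

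### Proof of Lemma 6

All expectations here are with respect to $Z$.

(a) On odd integrable functions, consider the norm

$$\|f\|_{(x)}=\inf_{f=f_1+f_2}\big(\|f_1\|_2^2+\tfrac x4\|f_2\|_1^2\big)^{1/2}.$$

It is equivalent to $\|\cdot\|_1$. Its dual norm is $(\|g\|_2^2+\frac4x\|g\|_\infty^2)^{1/2}$, which is strictly convex.

Let $f$ minimize $\|f\|_{(x)}$ over $\mathcal H_J$. Every $g\in\mathcal S_J$ has $\mathbb Egf=1$, and so has dual norm at least $1/\|f\|_{(x)}$. By the Hahn–Banach theorem, some $g\in\mathcal S_J$ attains this value. Thus $V_J(x)=\|f\|_{(x)}^{-2}$.

Let $b>0$ solve $b=\frac x4\mathbb E(|f|-b)_+$. Define $f_1,f_2$ as in the statement, and let $\Gamma=\|f_1\|_2^2+\frac x4\|f_2\|_1^2$. Both $\mathbb Ef_1f$ and the squared dual norm of $f_1$ equal $\Gamma$. Hence $\|f\|_{(x)}^2=\Gamma$. By strict convexity, $f_1/\Gamma$ is the only $g$ of least dual norm with $\mathbb Egf=1$, so it is the minimizer.

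The same duality with the norm $\|\cdot\|_1$ gives the claim for $\kappa_J$. Uniqueness holds there because $f\ne0$ almost everywhere.

(b) For odd $l$,

$$\mathbb E\sin(tZ)H_l(Z)=(-1)^{(l-1)/2}\,t^le^{-t^2/2}. \tag{12}$$

For $t=1,\dots,J+1$ and $l=1,3,\dots,2J+1$, these numbers form a rescaled Vandermonde matrix, which is invertible. So errors in the constraints defining $\mathcal S_J$ can be removed by adding a combination of $\sin y,\dots,\sin((J+1)y)$ of proportional size. In particular, $\mathcal S_J$ is nonempty.

Apply this correction to censored versions of the identity function. Together with $\|g\|_2\ge\mathbb EgH_1=1$, this shows that $V_J(x)\to1$ as $x\to\infty$. The limit at zero follows from $4\kappa_J^2/x\le V_J(x)\le\kappa_J^2(1+4/x)$. Continuity follows from concavity in $1/x$.

Given $g\in\mathcal S_J$ and a large integer $T$, extend $g$ periodically from $(-\pi T,\pi T)$ and take a Fejér mean of high order. This is a sine polynomial with frequencies in $\mathbb Z/T$. It is bounded by $\|g\|_\infty$ and is close to $g$ in $\|\cdot\|_2$. The same correction puts it in $\mathcal S_J$.

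(c) Let $g$ be either minimizer at level $J$, and suppose the corresponding value at level $J+1$ is the same. By uniqueness, $g\in\mathcal S_{J+1}$. Then the odd function $g(y)-y$ is orthogonal to every polynomial of degree at most $2J+3$.

For $|y|<\|g\|_\infty$, the sign of $g(y)-y$ is almost everywhere that of a polynomial of degree at most $2J+1$, namely $f(y)/\Gamma-y$ or $f(y)$. For $|y|>\|g\|_\infty$, its sign is that of $-y$. So there are at most $2J+3$ sign changes. Some polynomial of degree at most $2J+3$ therefore has positive inner product with $g(y)-y$, which is a contradiction.

Clearly $\kappa_0=1/\mathbb E|Z|=\sqrt{\pi/2}$. Let $y_1>0$ solve $(1-y_1^2)e^{-y_1^2/2}=1/2$, so that $y_1^2\approx0.392$. Put $f(y)=y(y^2-y_1^2)/(3-y_1^2)\in\mathcal H_1$. Direct integration gives

$$\mathbb E\,H_3\operatorname{sign}f=0,\qquad\mathbb E\,H_1\operatorname{sign}f=(2e^{-y_1^2/2}-1)/\kappa_0 .$$

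A multiple of $\operatorname{sign}f$ thus lies in $\mathcal S_1$ and attains the lower bound $1/\|f\|_1$. Hence $\kappa_1^2/\kappa_0^2=(2e^{-y_1^2/2}-1)^{-2}\approx2.41$. ∎

### Proof of Theorem 7

By passing to subsequences, we may assume that $x\to x_\infty\in[0,\infty]$. The normalized risk equals $P\,\mathbb E(\hat\mu-\mu)^2/\tau^2$. By Lemma 6, $P/V_J(x)$ has the order of $G$, and $G\to\infty$.

**Part 1: upper bound.** Fix a small $\eta>0$ and a function $g(y)=\sum_{u=1}^Ka_u\sin(u\omega y)$ in $\mathcal S_J$. We may replace $(\omega,K)$ by $(\omega/M,KM)$ for a large integer $M$, inserting zero coefficients. So we may assume that $17\omega/\sqrt\varsigma+36K\omega^2/\varsigma\le1$.

We use disjoint blocks $I_0,I_1,I_2$ of size $\lceil\eta P\rceil$, and let $I_3$ hold the remaining indices. Limits are taken along an arbitrary sequence of distributions in the class, so the bounds are uniform.

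*The scale.* Lemma 2 gives, uniformly for bounded $t$,

$$\zeta(t/\sqrt\lambda)=\frac{it\mu}{\sqrt\lambda}-\frac{t^2\tau^2}{2\lambda}+O(\lambda^{-1/2}). \tag{13}$$

In particular, $(S-\mu)/\tau$ converges in distribution to $Z$.

Sanitize the average of $e^{iS_j/\sqrt\lambda}$ over $I_0$ as in Step 2 with $K=1$. Choose $\hat\tau\in[\sqrt{\varsigma\lambda},2\sqrt\lambda]$ so that $e^{-\hat\tau^2/(2\lambda)}$ is nearest to the modulus of the result. By (13), $\hat\tau/\tau\to1$ in probability.

*The estimator.* Run Algorithm 1 with

$$h=\omega/\hat\tau,\qquad w_u=\hat\tau a_ue^{-u^2\omega^2/2}.$$

The blocks are disjoint, so the whole procedure is $\epsilon$-private. By (12), the weights are exact of order $2J+3$. For large $\lambda$, Lemma 3 applies given $\hat\tau$, with $\Omega=O(\sqrt\lambda)$. It gives

$$b_1^2=O(\lambda^{-2J}),\qquad\mathbb E[b_2^2;\mathcal A]=O(\lambda/G^2),\qquad\mathbb E[(\hat\mu-\mu)^2;\mathcal A^c]=O(\lambda^{5/2}e^{-c\eta P\epsilon}).$$

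All three are $o(\lambda/G)$. The first uses $G\ll\lambda^{2J+1}$, and the third uses $P\epsilon/\log\lambda\to\infty$.

On $\mathcal A$, the proof of Lemma 3 shows that $\tilde\zeta_u-\zeta_u\to0$ in probability. By (13),

$$\tilde\zeta_u=iuh(\mu-\tilde\mu)-u^2\omega^2/2+o_p(1).$$

Hence, on $\mathcal A$,

$$\sup_y\big|\psi(y-\tilde\mu)/\hat\tau-g\big((y-\mu)/\hat\tau\big)\big|=o_p(1).$$

Also $\|\psi\|_\infty/\tau$ is bounded. Bounded convergence in (3) gives

$$\frac{P\,\mathbb E(\hat\mu-\mu)^2}{\tau^2}\le\frac{1+o(1)}{(1-3\eta)^2}\Big(\|g\|_2^2+\frac{4\,\mathbb VW}x\|g\|_\infty^2\Big).$$

Here $\mathbb VW=1$ under zCDP and $\mathbb VW=2$ under $\epsilon$-DP. We choose $g$ by Lemma 6(b), according to the value of $x_\infty$, and let $\eta\to0$. This proves both upper bounds.

**Part 2: lower bound under zCDP.** This bound also holds under $\epsilon$-DP.

*The family.* If $0<x_\infty<\infty$, take $f$ and $b$ from Lemma 6(a) at $x_\infty$. If $x_\infty=0$, take the $f$ with $\|f\|_1=1/\kappa_J$, and $b=0$. If $x_\infty=\infty$, take $f=H_1$ and $b=\infty$. Write $f=\sum_l\alpha_lH_l$, and put

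$$\nu=\sum_l\alpha_l\lambda_0^{l/2}D^{*l},\qquad f_\lambda=\sum_l\alpha_l\mathsf C_l .$$

Then $\nu*\mathsf P=f_\lambda\cdot\mathsf P$ by (8), and $\int y\,d\nu=\sqrt{\lambda_0}$. The support of $\nu$ lies in $[0,2J+1]$, and $\|\nu\|_1=O(\lambda^{J+1/2})$.

Because $\lambda^{2J-1}\ll G$, we can choose $s_0$ with $G^{-1/2}\ll s_0\ll\lambda^{1/2-J}$. Lemma 8 then applies for large $\lambda$. Throughout the family, $\lambda_0\le\tau^2\le(1+o(1))\lambda_0$, so $\sigma^2\ge\varsigma p$.

An estimator of $\mu$ yields an estimator $\hat s$ of $s$ by an affine map and projection onto $[-s_0,s_0]$. Its maximal normalized risk is at least $(1-o(1))P\mathcal M$, where $\mathcal M=\sup_s\mathbb E_s(\hat s-s)^2$.

*An information inequality.* Write $\mathbf S=(S_1,\dots,S_P)$. For a bounded function $\chi$, let $\bar\chi(\mathbf S)$ and $v(\mathbf S)$ be the mean and variance of $\chi(\hat s)$ given $\mathbf S$. By Lemma 8,

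$$\frac d{ds}\mathbb E_s\chi(\hat s)=\sum_{j=1}^P\mathbb E_s\big[\bar\chi(\mathbf S)f_\lambda(A_j)\big]. \tag{14}$$

Censor $f_\lambda(A_j)$ at $\pm b$, center the result, and call it $U_j$. Let $U_j'=f_\lambda(A_j)-U_j$, which is also centered. The variable $f_\lambda(A_j)$ converges in distribution to $f(Z)$ and has the same second moment. Hence $\mathbb EU_j^2\to\|f_1\|_2^2$ and $\mathbb E|U_j'|\to\|f_2\|_1$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_j\mathbb E_s[\bar\chi\,U_j]\Big|\le\big(P\,\mathbb EU_1^2\big)^{1/2}\,(\mathbb V_s\bar\chi)^{1/2}. \tag{15}$$

If $x_\infty=\infty$, then $U_j'=0$. Otherwise $\epsilon\to0$, and

$$\mathbb E_s[\bar\chi\,U_j']=\tfrac12\mathbb E|U_1'|\cdot\mathbb E_s\big[\bar\chi(\mathbf S^+)-\bar\chi(\mathbf S^-)\big]. \tag{16}$$

Here $\mathbf S^\pm$ is $\mathbf S$ with its $j$th entry redrawn from the law of $S_j$ reweighted by the positive or negative part of $U_j'$. The datasets $\mathbf S,\mathbf S^+,\mathbf S^-$ are mutual neighbors. Let $M,M^+,M^-$ be their output laws. We claim that

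$$\int\frac{(dM^+-dM^-)^2}{dM}\le\epsilon^2+C\epsilon^3\qquad(\epsilon\le1/4). \tag{17}$$

To prove this, let $L_1=dM^+/dM^-$ and $L_2=dM/dM^-$, and take expectations under $M^-$. For either ratio $L$, zCDP in both directions gives $\mathbb EL^\alpha\le e^{\alpha(\alpha-1)\epsilon^2/2}$ for $\alpha\ge1$ and for $\alpha\le0$. Taking $\alpha=\pm1/\epsilon$ yields $\mathbb Ee^{|\log L|/\epsilon}\le2e$. By convexity, $|L^{\pm1}-1|\le4\epsilon e^{|\log L|/(4\epsilon)}$, so $\mathbb E|L^{\pm1}-1|^4\le C\epsilon^4$. The left side of (17) equals

$$\mathbb E(L_1-1)^2+\mathbb E\big[(L_1-1)^2(L_2^{-1}-1)\big]\le e^{\epsilon^2}-1+C\epsilon^3,$$

which proves the claim.

Now $\bar\chi(\mathbf S^+)-\bar\chi(\mathbf S^-)=\int\{\chi-\bar\chi(\mathbf S)\}(dM^+-dM^-)$. By (17), its modulus is at most $(1+o(1))\epsilon\sqrt{v(\mathbf S)}$. We combine (14) to (16) with $\mathbb V_s\chi(\hat s)=\mathbb V_s\bar\chi+\mathbb E_sv$ and apply the Cauchy–Schwarz inequality once more. This gives

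$$\Big|\frac d{ds}\mathbb E_s\chi(\hat s)\Big|^2\le I\cdot\mathbb V_s\chi(\hat s),\qquad I=P\,\mathbb EU_1^2+\frac{1+o(1)}4P^2\epsilon^2\big(\mathbb E|U_1'|\big)^2 .$$

The number $I$ does not depend on $s$, $\chi$ or the estimator. By Lemma 6, $I\sim P/V_J(x)$ for each value of $x_\infty$.

*Conclusion.* The bias of $\hat s$ at $\pm s_0$ is at most $\sqrt{\mathcal M}$ in modulus. By the mean value theorem, $\frac d{ds}\mathbb E_s\hat s\ge1-\sqrt{\mathcal M}/s_0$ at some $s$. Taking $\chi(\hat s)=\hat s$ gives

$$\sqrt{\mathcal M}\ge(\sqrt I+1/s_0)^{-1}.$$

Since $s_0\sqrt I\to\infty$, we obtain $P\mathcal M\ge(1-o(1))V_J(x)$.

**Part 3: lower bound under $\epsilon$-DP when $x\to0$.** Use the same family, for which $U_j=0$. For $\chi\ge0$, $\epsilon$-DP gives

$$|\bar\chi(\mathbf S^+)-\bar\ch{}i(\mathbf S^-)|\le e^\epsilon(e^\epsilon-1)\,\bar\chi(\mathbf S).$$

By (14) and (16), every bounded $\chi$ therefore satisfies

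$$\Big|\frac d{ds}\mathbb E_s\chi(\hat s)\Big|\le\gamma\,\mathbb E_s|\chi(\hat s)|,\qquad\gamma\sim\frac{P\epsilon}{2\kappa_J}. \tag{18}$$

Fix $\eta>0$. The function $\xi_0(y)=2y+y|y|$ satisfies $\xi_0'-|\xi_0|=2-y^2$. Let $\xi$ be odd, nondecreasing, bounded and continuously differentiable with bounded derivative. Choose it so that $|\xi|\le|\xi_0|$ everywhere and $\xi=\xi_0$ on $[-y_0,y_0]$. Outside this interval, $\xi'-|\xi|\ge-2|y|-y^2$. So for a large fixed $y_0$,

$$\xi'(y)-|\xi(y)|\ge2-(1+\eta)y^2\quad\text{for all }y.$$

Put $\Xi(s)=\mathbb E_s\xi(\gamma(s-\hat s))$. By (18), for every $s$,

$$\Xi'(s)\ge\gamma\,\mathbb E_s\big[(\xi'-|\xi|)(\gamma(s-\hat s))\big]\ge\gamma\{2-(1+\eta)\gamma^2\mathcal M\}.$$

By the mean value theorem, $\Xi'(s)\le\|\xi\|_\infty/s_0=o(\gamma)$ at some $s$. Letting $\eta\to0$ after taking the limit gives $\mathcal M\ge(2-o(1))/\gamma^2$. Hence

$$P\mathcal M\ge(1-o(1))\,8\kappa_J^2/x\sim V_J(x/2).$$

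When $x\to\infty$, both $V_J(x)$ and $V_J(x/2)$ tend to 1, so Parts 1 and 2 already match. ∎
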